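# Residuals of nearly uniformly Lipschitzian mappings and regularity in time of Lipschitzian dynamical systems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we show that, in $\mathbb R^d$, Lipschitz dependence on the initial point forces regularity in time, however large the Lipschitz constant is. Let $d\ge2$, and let a continuous semigroup on a set $C\subset\mathbb R^d$ consist of $L$-Lipschitz mappings for times up to one. We prove that its generator exists at almost every interior point of $C$, and that a positive power of the norm of the generator is locally integrable in the interior. Moreover, every trajectory starting in the interior is locally Hölder continuous with an exponent $\alpha=\alpha(d,L)>1/d$. The last assertion comes from a theorem about a single mapping $S$. If the first $N$ iterates of $S$ are $L$-Lipschitz and move the points of a ball by at most $D$, and the radius is a large enough multiple of $D$, then the residual $\|Sx-x\|$ at the centre is $O(DN^{-\alpha})$. The same holds for nearly uniformly Lipschitzian mappings, up to a multiple of their additive error. No exponent larger than $1/d$ is valid for all $L$. The constants are obtained by compactness and are not explicit.

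**Keywords** Nearly uniformly Lipschitzian mappings · Dynamical systems · Nonlinear semigroups · Generators · Fixed point residuals · Transformation groups

**Mathematics Subject Classification (2020)** Primary 47H20; Secondary 47H09 · 37C10 · 57S10

## 1 Introduction

Variational inequalities are commonly solved by turning them into fixed point equations and then following either an iteration or a differential equation. The projected dynamical systems of Dupuis and Nagurney [12] are a standard example in $\mathbb R^d$. Their right-hand sides are discontinuous, and their useful property is that trajectories depend in a Lipschitz way on the initial point.

The discrete form of this property defines the uniformly Lipschitzian mappings of Goebel and Kirk [15], whose iterates share one Lipschitz constant $L$. Sahu [27] allowed an additive error and obtained the nearly uniformly Lipschitzian mappings. The theory of these classes is mostly a theory of small constants. For example, on bounded closed convex subsets of Hilbert space, a uniform constant $L$ guarantees a fixed point exactly when $L<\pi/2$, as Ma [21] recently proved.

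Balooee and Cho [1] treated both subjects together. For an extended general mixed variational inequality, with operators $T,g,h$ and resolvent $J^\rho_\varphi$, they studied the system

$$\frac{du}{dt}=\lambda\{J_\varphi^\rho(g(u)-\rho T(u))-h(u)\}\tag{1.1}$$

and iterations containing the powers of a nearly uniformly $L$-Lipschitzian mapping. Their analysis rests on an auxiliary contraction, whose constant must be less than $1/L$ in the iterative schemes. This suggests asking what Lipschitz control of the iterates gives when nothing compensates for $L$. Must such a process in continuous time obey a differential equation? If $N$ steps of such an iteration move points little, how small must one step be?

The first question has classical answers under stronger assumptions. Kōmura [20] proved that a nonexpansive semigroup on a closed convex subset of a Hilbert space has a densely defined generator; see also [4]. Crandall and Liggett [7] obtained a generation theorem for nonexpansive semigroups in finite-dimensional normed spaces. For actions by continuously differentiable mappings, differentiability in time goes back to Bochner and Montgomery [2]; see also [6]. Elin [13] proved differentiability when the local Lipschitz constants of $S_t-I$ tend to zero with $t$. Kobayashi and Tanaka [19] allow arbitrary Lipschitz constants, and characterize those generators that are continuous. On the other hand, Tukia [29] and Mayer [23] studied uniformly bi-Lipschitz flows with fractal trajectories, so differentiability at every point cannot be expected. For the second question, the closest results are qualitative. By the theorems of Newman [24] and of Repovš and Ščepin [25], a nontrivial compact group of Lipschitz homeomorphisms cannot have uniformly small orbits.

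In this paper we answer both questions in $\mathbb R^d$ for every $L$, without assuming invertibility, smoothness or monotonicity. We prove that the generator exists almost everywhere in the interior of the domain, and that on a convex domain it determines the semigroup (Theorem 3.1). Next, suppose that $N$ iterates of a mapping are $L$-Lipschitz and move a large enough ball by at most $D$. Then the residual is of order $D/N$ at most points near the centre (Theorem 5.1). For $d\ge2$ it is at most a multiple of $DN^{-\alpha}$ at the centre itself, with $\alpha>1/d$ (Theorem 7.3). Hence all trajectories starting in the interior are locally Hölder continuous with this exponent (Theorem 8.1). A construction of Romney and Vellis [26] shows that $1/d$ is the best exponent independent of $L$. To our knowledge these theorems are new.

Several ideas are borrowed. Averaging along trajectories comes from [2]. The selection of cubes in Sect. 5 adapts arguments of Jones [17] and of John and Nirenberg [16]. Estimates are deduced from rigidity theorems by rescaling, as in Simon [28].

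## 2 Formulations and basic facts

Throughout, $d\ge1$ and $L\ge1$ are fixed, and $C$ is a nonempty subset of the Euclidean space $\mathbb R^d$. We write $B(x,r)$ for the closed ball, $|E|$ for Lebesgue measure and $\|f\|_E=\sup_{x\in E}\|f(x)\|$. For $E=\mathbb R^d$ we write $\|f\|_\infty$.

**Definition 2.1** A mapping $S:C\to C$ is called:

(a) *uniformly $L$-Lipschitzian* if all its iterates are $L$-Lipschitz;

(b) *nearly uniformly $L$-Lipschitzian* [27] if there are numbers $a_n\ge0$ with $a_n\to0$ such that $\|S^nx-S^ny\|\le L(\|x-y\|+a_n)$ for all $x,y\in C$ and $n\ge1$;

(c) *$(L,a)$-Lipschitzian up to step $N$* if
$$\|S^nx-S^ny\|\le L(\|x-y\|+a),\qquad \forall x,y\in C,\quad 1\le n\le N.$$

A mapping of type (b) satisfies (c) with $a=\max_{n\le N}a_n$. It need not be continuous.

**Definition 2.2** A *semigroup* on $C$ is a family of mappings $S_t:C\to C$, $t\ge0$, such that $S_0=I$, $S_{t+s}=S_tS_s$, and $t\mapsto S_tx$ is continuous for every $x$. It is *$L$-Lipschitzian* if $S_t$ is $L$-Lipschitz for $t\le1$, and *uniformly $L$-Lipschitzian* if this holds for all $t$. Its *generator* is
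$$F(x)=\lim_{t\downarrow0}\frac{S_tx-x}{t},$$
defined on the set $\operatorname{dom}F$ where the limit exists.

In an $L$-Lipschitzian semigroup, $S_t$ is $L^{\lceil t\rceil}$-Lipschitz. Hence $(t,x)\mapsto S_tx$ is jointly continuous.

Spaces of mappings carry the topology of locally uniform convergence. We also use the Arzelà–Ascoli theorem for sequences that are equicontinuous only up to additive errors tending to zero. The usual diagonal proof applies and gives a continuous limit.

**Lemma 2.3** *If $f:B(z,r)\to\mathbb R^d$ is continuous and $\|f-I\|_{B(z,r)}\le r$, then $z$ is a value of $f$.*

*Proof* Apply Brouwer's theorem to $y\mapsto z+y-f(y)$. ∎

The next three lemmas collect the published results that we need.

**Lemma 2.4** (Całka [5]) *Let $S$ be a nonexpansive self-mapping of a metric space whose bounded sets are totally bounded. If an orbit of $S$ has a bounded subsequence, then it is bounded.*

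For a cube $P$, let $c_P$ be its centre and $\ell_P$ its side length.

**Lemma 2.5** (Quantitative differentiation [8,10,17]) *For $M\ge1$ and $\varepsilon>0$ there is $c_1=c_1(d,L,M,\varepsilon)$ with the following property. Let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz and let $Q$ be a cube. Consider the dyadic subcubes $P$ of $Q$ for which no affine mapping is within $\varepsilon\ell_P$ of $f$ on $B(c_P,M\ell_P)$. The sum of their volumes is at most $c_1|Q|$.*

Let $\mathbb S^d=\mathbb R^d\cup\{\infty\}$ carry the chordal metric. For a prime $q$, let $E_k$ be the join of $k+1$ copies of $\mathbb Z/q$, with the diagonal action.

**Lemma 2.6** *Let $G$ be a compact group of homeomorphisms of $\mathbb R^d$, extended to $\mathbb S^d$.*

(a) [22,25] *If the elements of $G$ are Lipschitz, then $G$ is a Lie group.*

(b) [11,24] *If $G$ is a nontrivial Lie group, then some orbit has chordal diameter at least $\varepsilon_d$, where $\varepsilon_d>0$ depends only on $d$.*

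(c) [14] *If $G$ is a torus, then only finitely many subgroups occur as stabilizers of points.*

(d) [3, Ch. XIII] *If $G$ is a nontrivial torus, then some orbit is a circle.*

*In addition:*

(e) (see [9]) *There is no continuous equivariant mapping $E_{k+1}\to E_k$. Every compact metric space of dimension at most $k$ with a free $\mathbb Z/q$-action has a continuous equivariant mapping into $E_k$.*

Part (d) is read off from Borel's formula. The fixed set in $\mathbb S^d$ of a subtorus $H$ is a rational cohomology sphere of some dimension $n(H)$, and
$$d-n(G)=\sum_H\big(n(H)-n(G)\big),$$
the sum being over the subtori of codimension one. The fixed set of $G$ is a proper closed subset of $\mathbb S^d$, so $n(G)<d$. Hence some such $H$ fixes a point that $G$ does not fix.

## 3 Existence of the generator and uniqueness

In this section we show that a Lipschitzian semigroup is governed by a differential equation. Lemmas 2.4–2.6 are not needed for this.

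**Theorem 3.1** *Let $\{S_t\}$ be an $L$-Lipschitzian semigroup on $C\subset\mathbb R^d$ with generator $F$.*

(a) *Almost every point of $\operatorname{int}C$ belongs to $\operatorname{dom}F$.*

(b) *For $x\in\operatorname{dom}F$, the trajectory $u(t)=S_tx$ is the only locally Lipschitz function $u:[0,\infty)\to C$ such that $u(0)=x$ and, for almost every $t$, $u(t)\in\operatorname{dom}F$ and $u'(t)=F(u(t))$.*

(c) *If $C$ is convex, then $\operatorname{dom}F$ is dense in $C$, and no other Lipschitzian semigroup on $C$ has the generator $F$.*

*Proof* (a) For $0<\tau\le1$ define the $L$-Lipschitz mapping $f_\tau(x)=\frac1\tau\int_0^\tau S_tx\,dt$. The semigroup law gives
$$f_\tau(S_\eta x)-f_\tau(x)=\frac1\tau\int_0^\eta(S_{t+\tau}x-S_tx)\,dt=\eta\,\frac{S_\tau x-x}{\tau}+o(\eta).\tag{3.1}$$
Suppose that $f_\tau$ has an invertible derivative at an interior point $x$. The left side of (3.1) equals $f_\tau'(x)(S_\eta x-x)+o(\|S_\eta x-x\|)$. It follows first that $\|S_\eta x-x\|=O(\eta)$, and then that
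$$F(x)=f_\tau'(x)^{-1}\,\frac{S_\tau x-x}{\tau}$$
exists.

Now let $B=B(z,r)\subset\operatorname{int}C$, and choose $\tau$ with $\|f_\tau-I\|_B\le r/2$. By Lemma 2.3, $f_\tau(B)\supset B(z,r/2)$. Rademacher's theorem and the area formula yield
$$2^{-d}|B|\le\int_B|\det f_\tau'|\le L^d\,|B\cap\operatorname{dom}F|.$$
This holds for every such ball. So the Borel set $\operatorname{int}C\setminus\operatorname{dom}F$ contains no point at which it has density one, and it is therefore null.

(b) Divide $[s,t]$ into steps of length $\eta$, compare each step with $\|S_\eta x-x\|$, and let $\eta\to0$. For $x\in\operatorname{dom}F$ this gives
$$\|S_tx-S_sx\|\le L^{\lceil t\rceil}\|F(x)\|(t-s),\qquad 0\le s\le t.\tag{3.2}$$
Thus the trajectory is locally Lipschitz. Wherever it is differentiable, it satisfies the equation by the definition of $F$.

Let $u$ be any solution, let $0<b\le1$, and let $M$ be a Lipschitz constant of $u$ on $[0,b]$. By (3.2), $\|S_\eta u(s)-u(s)\|\le LM\eta$ for $\eta\le1$ and almost every $s\in[0,b]$, hence for every such $s$. The function $w(s)=S_{b-s}u(s)$ satisfies
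$$\|w(s+\eta)-w(s)\|\le L\|u(s+\eta)-S_\eta u(s)\|.$$
The right side is $O(\eta)$ uniformly in $s$, and $o(\eta)$ for almost every $s$. So $w$ is constant and $u(b)=S_bx$. The argument repeats on successive unit intervals.

(c) Apply (a) in the affine hull of $C$. The relative interior is dense in $C$, so $\operatorname{dom}F$ is dense. By (b), two Lipschitzian semigroups with generator $F$ agree on $\operatorname{dom}F$, and hence on $C$. ∎

## 4 Nearly uniformly Lipschitzian mappings and limits of iterative schemes

In this section we reduce residual bounds to a rigidity property and obtain a first, non-optimal, bound. We begin with a standard description of limiting behaviour.

**Lemma 4.1** *Let $\{S_t\}$ be a uniformly $L$-Lipschitzian semigroup on $\mathbb R^d$, or the sequence of iterates of a uniformly $L$-Lipschitzian mapping of $\mathbb R^d$, and suppose that it has a bounded orbit. Let $\Omega$ be the set of limits of sequences $S_{t_j}$ with $t_j\to\infty$. Then $\Omega$ is a compact abelian group under composition. Its unit $R$ satisfies $R^2=R$, and all its elements take values in $\operatorname{Fix}(R)$. If $R=I$, then $\Omega$ is the closure of $\{S_t\}$ and is a Lie group of $L$-Lipschitz homeomorphisms.*

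*Proof* By the Arzelà–Ascoli theorem, $\Omega$ is nonempty and compact. Composition is continuous on $L$-Lipschitz mappings, so $\Omega$ is a commutative semigroup. Let $g=\lim S_{t_j}$ and $h=\lim S_{s_j}$ belong to $\Omega$. After passing to subsequences, $t_j-s_j\to\infty$ and $S_{t_j-s_j}\to k\in\Omega$. Then $g=hk$. Hence $\Omega$ is a group, and $g=Rg$ for each $g\in\Omega$. Inversion is continuous by compactness. If $R=I$, then $S_t=S_tR\in\Omega$, and Lemma 2.6(a) applies. ∎

**Definition 4.2** An exponent $\alpha\in[0,1)$ is *rigid* if the identity is the only uniformly $L$-Lipschitzian mapping $S:\mathbb R^d\to\mathbb R^d$ with $\sup_{n\ge1}n^{-\alpha}\|S^n-I\|_\infty<\infty$.

**Lemma 4.3** *The exponent $0$ is rigid.*

*Proof* Let $\sup_n\|S^n-I\|_\infty<\infty$. In Lemma 4.1 we then have $\|R-I\|_\infty<\infty$, so $R$ is onto by Lemma 2.3. Since $R^2=R$, we get $R=I$. Thus $\Omega$ is a compact Lie group containing $S$, and its orbits have bounded diameters. Conjugation by a dilation makes all their chordal diameters less than $\varepsilon_d$. By Lemma 2.6(b), $\Omega$ is trivial. ∎

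**Lemma 4.4** *Let $\alpha$ be rigid. There are $K\ge2$ and $\alpha'\in(\alpha,1]$, depending only on $d,L,\alpha$, with the following property. Let $S:C\to C$ be $(L,a)$-Lipschitzian up to step $N$. Suppose that $D>0$, $B(x,2KD)\subset C$ and $\|S^n-I\|_{B(x,2KD)}\le D$ for $1\le n\le N$. Then*
$$\|Sx-x\|\le K\max\{DN^{-\alpha'},\,La\}.\tag{4.1}$$

*Proof* We first claim that every sufficiently large integer $K$ has the following property.

(∗) Let $\delta>0$, and let $U:C\to C$ be $(L,\delta/(KL))$-Lipschitzian up to step $K$. If $B(z,K\delta)\subset C$ and $\|Uz-z\|\ge\delta$, then $\|U^ny-y\|\ge2n^\alpha\delta$ for some $1\le n\le K$ and some $y\in B(z,K\delta)$.

Otherwise there are counterexamples $U_K$, each on its own domain, with $K\to\infty$. We may normalize them so that $z=0$ and $\delta=1$. They satisfy $\|U_K^n-I\|_{B(0,K)}\le2n^\alpha$ for $n\le K$. A subsequence converges locally uniformly to a mapping $U$ of $\mathbb R^d$, and by induction $U_K^n\to U^n$ for each $n$. So $U$ is uniformly $L$-Lipschitzian, $\|U^n-I\|_\infty\le2n^\alpha$, and $\|U0\|\ge1$. This contradicts rigidity.

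Fix such a $K$, so large that $\alpha'=\alpha+\log2/\log K\le1$. Put $\delta_0=\|Sx-x\|$. We may assume that $\delta_0>KLa$. Starting from $x_0=x$ and $n_0=1$, we construct points $x_j\in B(x,2KD)$ and integers $n_j\le\min\{N,K^j\}$ such that
$$\delta_j:=2^jn_j^\alpha\delta_0\le\|S^{n_j}x_j-x_j\|,\qquad\|x_j-x\|\le K\delta_j.$$
These conditions imply $\delta_j\le D$, and therefore
$$B(x_j,K\delta_j)\subset B(x,2K\delta_j)\subset B(x,2KD).$$
If $Kn_j\le N$, apply (∗) with $U=S^{n_j}$, $z=x_j$ and $\delta=\delta_j$, and put $x_{j+1}=y$ and $n_{j+1}=nn_j$. Since $\delta_{j+1}=2n^\alpha\delta_j\ge2\delta_j$, all the conditions hold for $j+1$.

As $2^j\delta_0\le D$, the construction stops at some $j$, and then $n_j>N/K$. From $n_j\le K^j$ we get $2^j\ge n_j^{\alpha'-\alpha}$. Hence
$$D\ge\delta_j\ge\delta_0n_j^{\alpha'}\ge\delta_0N^{\alpha'}/K.\qquad∎$$

We denote by $K_0$ and $\beta>0$ the constants $K$ and $\alpha'$ that Lemma 4.4 gives for $\alpha=0$. They already show that a stable iterative scheme has continuous-time limits, with no consistency assumption.

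**Theorem 4.5** *Let $U_k:\mathbb R^d\to\mathbb R^d$ be $(L,a_k)$-Lipschitzian up to step $N_k$, where $a_k\to0$ and $N_k\to\infty$. Suppose that $\|U_k^n-I\|_\infty\le D$ for $n\le N_k$. Then, along a subsequence, $U_k^{\lfloor tN_k\rfloor}x\to S_tx$ locally uniformly in $(t,x)$, where $\{S_t\}$ is an $L$-Lipschitzian semigroup on $\mathbb R^d$.*

*Proof* For $1\le m\le N_k$, apply (4.1) to $U_k^m$ with $N=\lfloor N_k/m\rfloor\ge N_k/(2m)$. For every $n\ge0$ we obtain
$$\|U_k^{n+m}-U_k^n\|_\infty\le\|U_k^m-I\|_\infty\le K_0\max\{D(2m/N_k)^\beta,\,La_k\}.\tag{4.2}$$
The mappings $V^k_t=U_k^{\lfloor tN_k\rfloor}$ also satisfy
$$\|V^k_t-I\|_\infty\le D\lceil t\rceil,\qquad \|V^k_tx-V^k_ty\|\le L^{\lceil t\rceil}(\|x-y\|+\lceil t\rceil a_k).$$
So a subsequence converges locally uniformly to a jointly continuous family $S_t$, which is $L$-Lipschitz for $t\le1$. The mappings $V^k_tV^k_s$ and $V^k_{t+s}$ differ by at most one application of $U_k$. By (4.2) with $m=1$, the limit obeys the semigroup law. ∎

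## 5 Residual analysis at typical points

In this section we prove that the residual has the order $1/N$ outside a set of small measure. Translations show that this order cannot be improved. Put $\Lambda=K_0+\sqrt d$, and for a cube $P$ let $P^*=B(c_P,\Lambda\ell_P)$.

**Theorem 5.1** *There is $p=p(d,L)>0$ with the following property. Let $S:C\to C$ be $(L,0)$-Lipschitzian up to step $N$. Let $Q_0$ be a cube of side $\ell_0$ such that $Q_0^*\subset C$ and $\|S^n-I\|_{Q_0^*}\le\ell_0/4$ for $1\le n\le N$. Then*
$$\big|\{x\in Q_0:\|Sx-x\|>\lambda\ell_0/N\}\big|\le2\lambda^{-p}|Q_0|,\qquad\forall\lambda>0.\tag{5.1}$$

*Proof* All cubes below are dyadic subcubes of $Q_0$. We disregard the null set formed by their boundaries. Let $\tau(P)$ be the least $n\in\{1,\dots,N\}$ with $\|S^n-I\|_{P^*}>\ell_P/4$, and let $\tau(P)=N+1$ if there is none. Define the speed of $P$ by $v(P)=\ell_P/\tau(P)$. In particular, $v(Q_0)=\ell_0/(N+1)$.

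*Step 1: comparison of consecutive scales.* Fix an integer $N_0$ with $N_0^\beta\ge2K_0$, and let $P'$ be a child of $P$. By the choice of $\Lambda$, $B(y,K_0\ell_P/2)\subset P^*$ for every $y\in P'^*$. If $m\ge1$ and $mN_0<\tau(P)$, then (4.1) applies to $S^m$ with $N_0$ steps and $D=\ell_P/4$. It gives $\|S^m-I\|_{P'^*}\le\ell_P/8=\ell_{P'}/4$. Hence $N_0\tau(P')\ge\tau(P)$, and so
$$v(P')\le N_0\,v(P).\tag{5.2}$$

*Step 2: control of all scales on a fixed proportion of a cube.* Put $\theta=2^{-d-2}L^{-d}$. We find $A=A(d,L)>1$ such that, for every cube $Q$,
$$\Big|\bigcup\{P\subset Q:v(P)>Av(Q)\}\Big|\le(1-\theta)|Q|.\tag{5.3}$$
If $\tau(Q)=1$, then $v(P)\le\ell_P\le v(Q)$ for all $P\subset Q$, and (5.3) is clear. Otherwise let $n=\tau(Q)-1\ge\tau(Q)/2$ and
$$f=\frac1n\sum_{m=0}^{n-1}S^m.$$
Extend $f$ to an $L$-Lipschitz mapping of $\mathbb R^d$ by Kirszbraun's theorem. For $y\in Q^*$ and $1\le k\le N$,
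$$\|f(S^ky)-f(y)\|=\frac1n\Big\|\sum_{m=0}^{k-1}(S^{m+n}y-S^my)\Big\|\le\frac{kL\ell_Q}{4n}\le\frac{kL}{2}v(Q).\tag{5.4}$$
Since $\|f-I\|_Q\le\ell_Q/4$, Lemma 2.3 shows that $|f(Q)|\ge2^{-d}|Q|$.

Call $P\subset Q$ *thin* if $|f(P)|<2^{-d-1}|P|$, and let $Z$ be the union of the thin cubes. Summing over the maximal ones gives $|f(Z)|\le2^{-d-1}|Q|$. Therefore $L^d|Q\setminus Z|\ge2^{-d-1}|Q|$, that is, $|Q\setminus Z|\ge2\theta|Q|$.

Set
$$\kappa=2^{-d-1}(L\sqrt d)^{1-d},\qquad\sigma_0=\frac{\kappa}{2\sqrt d},\qquad\varepsilon=\frac{\sigma_0}{16}.$$
Call $P$ *flat* if some affine mapping is within $\varepsilon\ell_P$ of $f$ on $B(c_P,(\Lambda+L)\ell_P)$. We claim that
$$v(P)\le\frac{4L}{\sigma_0}v(Q)\quad\text{if $P$ is flat, not thin, and }\tau(P)\ge2.\tag{5.5}$$
Let $\sigma$ be the least singular value of the linear part of the affine mapping. The set $f(P)$ lies in a slab of width $(\sigma\sqrt d+2\varepsilon)\ell_P$ and has diameter at most $L\sqrt d\,\ell_P$. Since $P$ is not thin, $\sigma\sqrt d+2\varepsilon\ge\kappa$, and hence $\sigma\ge\sigma_0$.

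If $\tau(P)=N+1$, then $v(P)\le v(Q)$. Otherwise let $k=\tau(P)$, and choose $y\in P^*\subset Q^*$ with $\|S^ky-y\|>\ell_P/4$. As $k\ge2$,
$$\|S^ky-y\|\le\|S^{k-1}y-y\|+L\|Sy-y\|\le L\ell_P.$$
So the affine approximation is valid at both $y$ and $S^ky$, and
$$\|f(S^ky)-f(y)\|\ge\sigma_0\ell_P/4-2\varepsilon\ell_P=\sigma_0\ell_P/8.$$
Together with (5.4), this proves (5.5).

Take $c_1$ from Lemma 2.5 with $M=\Lambda+L$, and fix an integer $n_0\ge c_1/\theta$. The points lying in more than $n_0$ non-flat cubes have measure at most $\theta|Q|$. Hence there is a set $E\subset Q$ with $|E|\ge\theta|Q|$ whose points lie in no thin cube and in at most $n_0$ non-flat cubes.

Let $Q=P_0\supset P_1\supset\cdots$ be the cubes containing a point of $E$. Let $j\ge1$ be the first index with $\tau(P_j)=1$, or $j=\infty$ if there is none. For $i<j$, going up at most $n_0$ generations from $P_i$ leads to a flat cube or to $Q$. So (5.2) and (5.5) give $v(P_i)\le4LN_0^{n_0}v(Q)/\sigma_0$. For $i\ge j$,
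$$v(P_i)\le\ell_{P_j}=v(P_j)\le N_0v(P_{j-1}).$$
Thus (5.3) holds with $A=4LN_0^{n_0+1}/\sigma_0$.

*Step 3: iteration.* Let $\mathcal G_0=\{Q_0\}$. Obtain $\mathcal G_{k+1}$ by taking, in each $Q\in\mathcal G_k$, the maximal cubes $P$ with $v(P)>Av(Q)$. By (5.2), these satisfy $v(P)\le N_0Av(Q)$. By (5.3), the cubes of $\mathcal G_k$ have total volume at most $(1-\theta)^k|Q_0|$. If $x\in Q_0$ lies in none of them, then every cube containing $x$ has speed at most
$$\mu=(N_0A)^kv(Q_0).$$

For such a point, $\|Sx-x\|\le\mu$. Indeed, this is clear if $\ell_0\le\mu$. Otherwise choose $P\ni x$ with $\mu<\ell_P\le2\mu$. Then $\tau(P)\ge\ell_P/\mu>1$, so $\|Sx-x\|\le\ell_P/4\le\mu$.

Define $p$ by $(N_0A)^{-p}=1-\theta$. For $\lambda\ge1$, choose $k$ with $(N_0A)^k\le\lambda<(N_0A)^{k+1}$. The set in (5.1) then has measure at most $(1-\theta)^k|Q_0|\le2\lambda^{-p}|Q_0|$. For $\lambda<1$ the estimate is trivial. ∎

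From now on $p$ is the constant of Theorem 5.1, and
$$\alpha_*=\alpha_*(d,L)=\frac{1+p}{d+p}.\tag{5.6}$$
Note that $\alpha_*\le1$, and that $\alpha_*>1/d$ when $d\ge2$.

## 6 Torus actions and their circular orbits

Theorem 5.1 will exclude slow motion that does not return to its starting point. Recurrent motion leads to torus actions, and this section provides the fact about them that we need. We first prove an error bound for their fixed points.

**Lemma 6.1** *Let $H$ be a torus of $L$-Lipschitz homeomorphisms of $\mathbb R^d$, and let $\|gz-z\|\le r$ for all $g\in H$. Then $H$ has a fixed point in $B=B(z,(d+2)L^{d+1}r)$.*

*Proof* First let $g\in H$ have prime order $q$. We construct continuous equivariant mappings $\phi_k:E_k\to B(z,r_k)$, where $r_0=r$ and $r_{k+1}=Lr_k+r$. Put $\phi_0(i)=g^iz$. On $E_{k+1}=E_k*\mathbb Z/q$ put
$$\phi_{k+1}\big((1-s)e\oplus s\,i\big)=g^i\big((1-s)\,g^{-i}\phi_k(e)+sz\big).$$
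This is well defined and equivariant. The argument of $g^i$ lies in $B(z,r_k)$, so the value lies in $B(z,r_{k+1})$.

The set $X=\phi_{d+1}(E_{d+1})\subset B$ is compact, invariant and of dimension at most $d$. If $g$ had no fixed point in $X$, the action on $X$ would be free. We would then obtain equivariant mappings $E_{d+1}\to X\to E_d$, contrary to Lemma 2.6(e). So $g$ has a fixed point in $B$.

We may assume that $H$ is nontrivial. Choose $g\in H$ whose powers are dense in $H$. It is a limit of elements of prime order, so by compactness it has a fixed point in $B$. This point is fixed by $H$. ∎

**Lemma 6.2** *A nontrivial torus $G$ of $L$-Lipschitz homeomorphisms of $\mathbb R^d$ has orbits that are circles of arbitrarily large diameter.*

*Proof* Let $G_j$ be the group of the mappings $x\mapsto j^{-1}g(jx)$, $g\in G$. All these groups lie in the set of $L$-bi-Lipschitz homeomorphisms that move $0$ by at most $\max_{g\in G}\|g(0)\|$. This set is compact, and convergence in it is uniform on $\mathbb S^d$.

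Along a subsequence, $G_j$ converges in the Hausdorff metric to a compact set $G'$. As a limit of connected abelian groups, $G'$ is a connected abelian group. It is nontrivial by Lemma 2.6(b), applied to each $G_j$, and it is a torus by Lemma 2.6(a). By Lemma 2.6(d), the $G'$-orbit of some $z\in\mathbb R^d$ is a circle. Let $\chi$ be a character of $G'$ whose kernel is the stabilizer of $z$.

We transfer $\chi$ to $G_j$ by the usual averaging of an approximate homomorphism (compare [18]). Choose finite-valued Borel mappings $\pi_j:G_j\to G'$ such that the distance from $g$ to $\pi_j(g)$ tends to zero uniformly, and put $\psi_j=\chi\circ\pi_j$. By compactness and continuity of composition,
$$\psi_j(gh)=\psi_j(g)\psi_j(h)e^{ic_j(g,h)},$$
where the real Borel functions $c_j$ tend to zero uniformly. Associativity gives
$$c_j(g,h)+c_j(gh,k)=c_j(h,k)+c_j(g,hk)$$
modulo $2\pi$, and hence exactly for large $j$. Let $b_j(g)=\int c_j(g,k)\,dk$, with respect to the Haar probability measure of $G_j$. Integration in $k$ yields $c_j(g,h)+b_j(gh)=b_j(g)+b_j(h)$. So $\chi_j=\psi_je^{ib_j}$ is a measurable, hence continuous, character of $G_j$, and $\sup|\chi_j-\psi_j|\to0$.

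Let $H_j$ be the identity component of $\ker\chi_j$. It is a subtorus of codimension at most one. Any limit point of a sequence $g_j\in H_j$ lies in $\ker\chi$ and so fixes $z$. Hence $\sup_{g\in H_j}\|gz-z\|\to0$. By Lemma 6.1, $H_j$ has a fixed point $z_j$ with $z_j\to z$.

Finally choose $g\in G'$ with $gz\ne z$, and $g_j\in G_j$ with $g_j\to g$. Then $\|g_jz_j-z_j\|\to\|gz-z\|>0$. So for large $j$ the $G_j$-orbit of $z_j$ is a circle, with diameter bounded away from zero. The $G$-orbit of $jz_j$ is $j$ times as large. ∎

## 7 The residual theorem

In this section we prove that every exponent in $[0,\alpha_*)$ is rigid, and deduce the main estimate. Continuous time is treated first.

**Theorem 7.1** *Let $0<\alpha<\alpha_*$. Let $\{S_t\}$ be a uniformly $L$-Lipschitzian semigroup on $\mathbb R^d$ such that $\|S_t-I\|_\infty\le c(1+t)^\alpha$ for some $c$ and all $t\ge0$. Then $S_t=I$ for all $t$.*

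*Proof* *Step 1.* Call a closed ball $B$ of positive radius *wandering* if there is $t_0>0$ such that $S_t(B)\cap B=\emptyset$ for all $t\ge t_0$. We show that no ball is wandering.

Suppose that $B$ is wandering, and put $S=S_{t_0}$ and $W_k=(S^k)^{-1}(B)$. The closed sets $W_k$ are pairwise disjoint. By Lemma 2.3, $S^k$ is onto, so $S^k(W_k)=B$ and $|W_k|\ge L^{-d}|B|$. The number $b=\min_{y\in B}\|Sy-y\|$ is positive, and
$$\|Sy-y\|\ge L^{-1}\|S^{k+1}y-S^ky\|\ge b/L,\qquad\forall y\in W_k.$$

Let $Q_0$ be a cube concentric with $B$, of side $\ell_0=c'N^\alpha$. If $c'$ is large enough, independently of $N$, then $Q_0$ contains $W_1,\dots,W_N$ and satisfies the assumptions of Theorem 5.1. Taking $\lambda=bN/(2L\ell_0)$ gives
$$NL^{-d}|B|\le2\lambda^{-p}\ell_0^d=O\big(N^{\alpha(d+p)-p}\big).$$
This is impossible for large $N$, because $\alpha(d+p)-p<1$.

*Step 2.* The mapping $S_1$ is nonexpansive for the metric $\sup_{t\ge0}\|S_tx-S_ty\|$, which lies between $\|x-y\|$ and $L\|x-y\|$. By Lemma 2.4, the sequence $S_n0$ either is bounded or tends to infinity. The same alternative holds for $S_t0$, since $\|S_t-I\|_\infty$ is bounded for $t\le1$. In the second case every ball would be wandering. So the orbit is bounded, and Lemma 4.1 applies.

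Suppose that $R\ne I$, and take a closed ball $B$ disjoint from $\operatorname{Fix}(R)$. As $B$ is not wandering, there are $t_j\to\infty$ and $y_j\in B$ with $S_{t_j}y_j\in B$. In the limit, some element of $\Omega$ takes a value in $B$, contrary to Lemma 4.1. Hence $R=I$. The closure $G$ of $\{S_t\}$ is therefore a compact connected abelian Lie group, that is, a torus.

*Step 3.* Suppose that the $G$-orbit of $x$ is a circle, and let $G_x$ be the stabilizer of $x$. The image of $t\mapsto S_t$ in the circle group $G/G_x$ is a nonconstant one-parameter semigroup. So it covers the circle in a finite time that depends only on $G_x$. By Lemma 2.6(c), these times have a common bound $t_1$. Every circular orbit thus has diameter at most $2c(1+t_1)^\alpha$. By Lemma 6.2, $G$ is trivial. ∎

**Lemma 7.2** *Every $\alpha\in[0,\alpha_*)$ is rigid.*

*Proof* Suppose that $S\ne I$ is uniformly $L$-Lipschitzian on $\mathbb R^d$ and that $D_n=\max_{m\le n}\|S^m-I\|_\infty\le cn^\alpha$. Fix $\gamma\in(\alpha,\alpha_*)$. The positive sequence $D_nn^{-\gamma}$ tends to zero, so it attains its maximum over $n\ge k$ at some $N_k$. Thus
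$$D_n\le D_{N_k}\max\{1,(n/N_k)^\gamma\},\qquad\forall n\ge1.\tag{7.1}$$
Choose $x_k$ and $m_k\le N_k$ with $\|S^{m_k}x_k-x_k\|\ge D_{N_k}/2$, and define
$$U_k(y)=\frac{S(x_k+D_{N_k}y)-x_k}{D_{N_k}}.$$
Theorem 4.5 applies with $D=1$ and $a_k=0$. The limit semigroup $\{S_t\}$ is uniformly $L$-Lipschitzian, and (7.1) gives $\|S_t-I\|_\infty\le\max\{1,t^\gamma\}$. If $t$ is a limit point of $m_k/N_k$, then $\|S_t0\|\ge1/2$. This contradicts Theorem 7.1. ∎

**Theorem 7.3** *Let $0<\alpha<\alpha_*(d,L)$. There is $K=K(d,L,\alpha)$ with the following property. Let $S:C\to C$ be $(L,a)$-Lipschitzian up to step $N$. Suppose that $D>0$, $B(x,2KD)\subset C$, and*
$$\|S^ny-y\|\le D,\qquad\forall y\in B(x,2KD),\quad1\le n\le N.$$
*Then*
$$\|Sx-x\|\le K\max\{DN^{-\alpha},\,La\}.\tag{7.2}$$
*For $d\ge2$ one may take $\alpha>1/d$.*

*Proof* The exponent $\alpha$ is rigid by Lemma 7.2, so Lemma 4.4 applies. The last assertion follows from (5.6). ∎

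Taking $C=\mathbb R^d$ and $a=0$, we obtain a growth law for iterates.

**Corollary 7.4** *Let $\alpha$ and $K$ be as in Theorem 7.3. If the first $N$ iterates of $S:\mathbb R^d\to\mathbb R^d$ are $L$-Lipschitz, then*
$$\max_{n\le N}\|S^n-I\|_\infty\ge K^{-1}N^\alpha\,\|S-I\|_\infty.$$

*Remark 7.5* For a uniformly Lipschitzian $S\ne I$, the theorems of [24,25] show only that the left side is unbounded in $N$; this is Lemma 4.3. Corollary 7.4 supplies a rate. Its proof uses those theorems and does not reprove them. The term $La$ in (7.2) cannot be dropped, as rounding to a lattice with cells of diameter $a/2$ shows.

## 8 Lipschitzian dynamical systems

In this section we return to semigroups and show that the exponents obtained have the best possible form.

**Theorem 8.1** *Let $\{S_t\}$ be an $L$-Lipschitzian semigroup on $C\subset\mathbb R^d$ with generator $F$. Let $0<q<p(d,L)$ and $0<\alpha<\alpha_*(d,L)$.*

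(a) *The function $\|F\|^q$ is locally integrable in $\operatorname{int}C$.*

(b) *Every point of $\operatorname{int}C$ has a neighbourhood $V$ and a constant $c$ such that*
$$\|S_{s+t}x-S_sx\|\le c\,L^{\lceil s\rceil}t^\alpha,\qquad\forall x\in V,\quad s\ge0,\quad 0\le t\le1.$$

*In particular, for $d\ge2$, every trajectory starting in $\operatorname{int}C$ is locally Hölder continuous with an exponent greater than $1/d$ that depends only on $d$ and $L$.*

*Proof* (a) Let $Q_0$ be a cube of side $\ell_0$ with $Q_0^*\subset C$. Choose $t_0\in(0,1]$ such that $\|S_t-I\|_{Q_0^*}\le\ell_0/4$ for $t\le t_0$. Theorem 5.1 applies to $S_{t_0/N}$ for every $N$. By Theorem 3.1, $(N/t_0)\|S_{t_0/N}x-x\|\to\|F(x)\|$ almost everywhere in $Q_0$. Fatou's lemma gives
$$\big|\{x\in Q_0:\|F(x)\|>\lambda\ell_0/t_0\}\big|\le2\lambda^{-p}|Q_0|,$$
and (a) follows by integration in $\lambda$.

(b) Let $x_0\in\operatorname{int}C$, and let $K$ be as in Theorem 7.3. Choose $D>0$ with $B=B(x_0,(2K+1)D)\subset C$, and $t_0\in(0,1]$ with $\|S_t-I\|_B\le D$ for $t\le t_0$. For $x\in V=B(x_0,D)$ and $0<t\le t_0$, apply (7.2) to $S_t$ with $N=\lfloor t_0/t\rfloor$ and $a=0$. This gives
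$$\|S_tx-x\|\le2KD(t/t_0)^\alpha.$$
By joint continuity, the bound extends to $t\le1$ with a larger constant. It remains to apply $S_s$. ∎

The following example is obtained by conjugating a translation, in the manner of [29], with a mapping constructed by Romney and Vellis.

*Example 8.2* Let $d\ge2$, let $s\in(d-1,d)$ be rational, and write $x=(x',x_d)\in\mathbb R^{d-1}\times\mathbb R$. By [26, Sect. 4], with the parameter there equal to $s-1$, there are a quasisymmetric homeomorphism $\Phi$ of $\mathbb R^d$ and a constant $M$ such that:

(i) for $x'\ne0$, the mapping $\|x'\|^{1-1/s}\,\Phi$ is $M$-bi-Lipschitz on $B(x,\|x'\|/2)$;

(ii) $\|\Phi(0,t)-\Phi(0,u)\|$ is comparable to $|t-u|^{1/s}$.

Define $S_t(y)=\Phi(\Phi^{-1}(y)+te_d)$, and let $\Gamma$ be the image of the $x_d$-axis. By (ii), $\Gamma$ has Hausdorff dimension $s<d$, so it is null. By (i), $S_t$ is locally $M^2$-Lipschitz outside $\Gamma$. Since $S_t$ is quasiconformal, it belongs to $W^{1,d}_{\rm loc}$. Its derivative is bounded by $M^2$ almost everywhere, so it is $M^2$-Lipschitz on $\mathbb R^d$.

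For $y\in\Gamma$, $\|S_ty-y\|$ is comparable to $t^{1/s}$. Also $\|S_t-I\|_\infty\le ct^{1/s}$. At points $\Phi(x)$ with $\|x'\|>2t$ this follows from (i). For $\|x'\|\le2t$, quasisymmetry and (ii) place $\Phi(x)$ within a multiple of $t^{1/s}$ of $\Gamma$, and the Lipschitz bound completes the estimate.

Consequently, for $L\ge M^2$, Theorem 8.1(b) fails for every $\alpha>1/s$. Taking $S=S_1$ shows that Theorem 7.3 and Corollary 7.4 fail for these $\alpha$ as well. Since $s$ may be arbitrarily close to $d$, **the number $1/d$ is the largest exponent valid for all $L$**. The generator exists at no point of $\Gamma$, so the exceptional null set in Theorem 3.1 is needed.

Finally, for almost every $x$, $\|F(\Phi(x))\|$ is comparable to $\|x'\|^{1/s-1}$, and the absolute value of the Jacobian of $\Phi$ is comparable to the $d$-th power of this quantity. A change of variables shows that $\|F\|^q$ is locally integrable exactly when
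$$q<q_s=\frac{d-s}{s-1}.$$
So no positive $q$ in Theorem 8.1(a) works for all $L$. Moreover $(1+q_s)/(d+q_s)=1/s$, so the two critical exponents of this example satisfy the relation (5.6).

*Example 8.3* Theorem 8.1(b) does not extend to boundary points. Let $\psi(x)=\int_0^xe^{-1/y}\,dy$ and $S_tx=\psi^{-1}(\psi(x)+t)$ on $[0,\infty)$. This semigroup is nonexpansive because $\psi$ is convex and increasing. However, $S_t0=\psi^{-1}(t)$ satisfies no Hölder condition at $t=0$.

It does not extend to infinite dimensions either. On complex $\ell^2$, consider the unitary group $S_t(z_n)=(e^{i\,n!\,t}z_n)$. It moves the point $(1/n)_{n\ge1}$ by at least $2/m$ at time $\pi/m!$.

*Remark 8.4* In finite dimensions, Theorem 3.1(c) removes nonexpansiveness from Kōmura's theorem on the density of the domain of the generator [20]. Theorems 3.1 and 8.1 are a counterpart of the Bochner–Montgomery theorem [2] for Lipschitz mappings, including noninvertible ones. They apply to any semigroup that is a limit of flows of (1.1), or of iterative schemes as in Theorem 4.5, with a common Lipschitz bound with respect to the initial point. No common bound on $\lambda$, $\rho$ or the Lipschitz constants of $T,g,h$ is required.

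## 9 Summary and conclusion

We have studied what Lipschitz control of iterates gives in $\mathbb R^d$ when no contraction is available and the constant $L$ is arbitrary. A Lipschitzian semigroup has a generator at almost every interior point, and on a convex set it is determined by that generator. A mapping whose first $N$ iterates are $L$-Lipschitz and move a large enough ball little has residual of order $1/N$ at most points near the centre. For $d\ge2$ its residual at the centre is $O(N^{-\alpha})$ with $\alpha>1/d$, and this persists for nearly uniformly Lipschitzian mappings up to their additive error. The same exponent governs the Hölder continuity of all trajectories that start in the interior, and $1/d$ is the best exponent independent of $L$.

The proofs give no numerical values for $p$ and $K$. Explicit bounds, and the best exponents for a given pair $(d,L)$, are not determined here.
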